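# WGANs Learn One-Layer Networks That Diffusion Models Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models and other likelihood-based generative models have largely replaced generative adversarial networks. We show that something is lost in the exchange. Assuming that random noisy XOR is hard for polynomial time, there are one-layer generators that a Wasserstein GAN learns by stochastic gradient descent-ascent in polynomial time, but on which every efficient likelihood-based model with a near-optimal objective outputs noise. This holds for any architecture, even if the learner is given the true weights. For diffusion models, the failure can be detected from one generated sample. We also show that the scores of random one-layer sigmoid and ReLU generators cannot be approximated efficiently.

## 1 Introduction

Diffusion models (Ho et al., 2020), variational autoencoders (VAEs), normalizing flows and autoregressive models are all trained by evaluating one data point at a time. They compute its likelihood, a lower bound on it, or a denoising error. A Wasserstein GAN (WGAN; Arjovsky et al., 2017) only compares averages over real and generated data. It pays for this with a min-max problem.

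Theory has shown that this problem can sometimes be solved. Lei, Lee, Dimakis and Daskalakis (2019) proved that stochastic gradient descent-ascent (SGDA) with a quadratic discriminator learns one-layer generators. Results of this kind show that adversarial training suffices for certain targets. They leave open whether it ever does better than the alternatives:

> *Can a GAN trained by SGDA learn, in polynomial time, a distribution that no efficient diffusion model or other likelihood-based model can learn?*

The two requirements are in tension. Pseudorandom data defeat likelihood-based models, but pseudorandomness also defeats discriminators (Chen et al., 2022). We show that one-layer generators already meet both requirements.

**Our contributions.** The first result is unconditional. The others assume the hardness of noisy XOR.

1. SGDA learns one-layer sigmoid and sine generators with unknown weights, in polynomial time, when biases and squared row norms are $O(\log d)$. Here $d$ is the output dimension (Theorem 1).
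2. On a random bias-free sine generator, every efficient likelihood-based model with a near-optimal objective has squared Wasserstein error at least $(0.98-o(1))d$. The constant output $0$ has error about $d/2$. Models with exact likelihoods fail in total variation however they are trained (Theorem 2).
3. For a variant of this generator, an efficient test accepts the data and the WGAN's samples, and rejects the samples of well-trained diffusion models (Theorem 3).
4. For random sigmoid, softplus and ReLU generators, there are noise levels at which the optimal denoiser recovers almost all of the signal and efficient denoisers recover almost none (Theorem 4).

To our knowledge, this is the first computational separation in favor of GAN training over diffusion and likelihood-based training.

## 2 Related Work

### 2.1 Optimization viewpoint

Global convergence of GAN training is known for linear generators (Feizi et al., 2017), one-layer generators (Lei et al., 2019; Kontonis et al., 2020) and certain sparse hierarchical generators (Allen-Zhu and Li, 2021).

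The finite-sample theorem of Lei et al. treats bias-free networks whose row norms are known. We need biases and growing weights, so we prove our own version. Its last step is their argument, which combines entrywise monotonicity of the second moments with the factorization technique of Journée et al. (2010).

### 2.2 Computational viewpoint

The closest work is by Montanari and Vu (2025), who made rigorous a bottleneck predicted by Ghio et al. (2023) and others. Under a conjecture on sparse matrix estimation, they give a distribution that is easy to sample but on which some near-optimal efficient drifts sample incorrectly. They show that all such drifts fail if they are also Lipschitz and act optimally on pure noise. They do not consider GAN training. Our targets are networks that SGDA provably learns. Our bounds also need no Lipschitz condition and cover all likelihood-based models.

Song (2024) shows that estimating scores from samples is hard for Gaussian pancakes. There the difficulty lies in finding a hidden parameter, whereas our parameters are public. Risteski and Vuong (2026) give Ising models whose parameters are easy to learn but for which learning to sample is hard by any method.

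The distinction between generators and evaluators is due to Kearns et al. (1994). Lemma 1 builds on the classical link between pseudorandomness and incompressibility (see Barak et al., 2003). Periodic neurons were used for hardness by Song et al. (2021), and the phases in Section 5 form a version of sparse LWE (Jain et al., 2024). Section 6 reverses the usual Fourier reduction from constraint problems to XOR (see Feldman et al., 2015). It also uses devices similar to the rejection kernels and Gaussian cloning of Brennan et al. (2018).

## 3 Preliminaries

**Notation.** A one-layer generator is $G_\theta(z)=\phi(Az+b)\in\mathbb R^d$, with $\theta=(A,b)$ and $z$ standard Gaussian. The rows of $A$ are $a_i$, and the law of $G_\theta(z)$ is $P_\theta$. We write $P^\sigma=P*\mathcal N(0,\sigma^2I)$. The letter $\xi$ denotes fresh standard Gaussian noise.

"Efficient" means randomized polynomial time. Real numbers are read to polynomially many bits, and we ignore the negligible error of sampling explicit one-dimensional densities.

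A *$k$-XOR equation* consists of independent uniform indices $j_1,\dots,j_k\in[n]$ and a label in $\{\pm1\}$. In a *planted* instance there is a uniform secret $s\in\{\pm1\}^n$, and each label is $s_{j_1}\cdots s_{j_k}$, flipped independently with probability $\rho$. In a *null* instance the labels are uniform.

**Assumption 1.** For every $C>0$ and $\rho\in(0,1/2)$ there is $k\ge3$ such that no efficient algorithm, given $n^C$ equations, distinguishes planted from null instances with advantage $1/2$ for infinitely many $n$.

This is the sparse learning-parity-with-noise assumption (Alekhnovich, 2003). The best known efficient algorithms need about $n^{k/2}$ equations (see Basu et al., 2025). Matching lower bounds hold for statistical and sum-of-squares algorithms (Feldman et al., 2015; Kothari et al., 2017).

Our hard targets $P_J$ are determined by a random wiring $J$. Learners are given $J$, so they know the weights and can draw their own training data. Expectations include $J$ and the learner's coins.

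**Definition 1.** A *likelihood-based learner* is an efficient algorithm that, given $J$, specifies a density $q$ and an efficient randomized procedure $L$ such that $\mathbb E[e^{L(x)}]\le q(x)$ for every $x$. This last expectation is over the coins of $L$ only. The learner's objective is $\mathbb E_{x\sim P_J}L(x)$. The learner is *exact* if $L=\log q$.

Flows and autoregressive models are exact. The evidence lower bound is the case $L(x)=\log q(x,h)-\log r(h\mid x)$ with $h\sim r(\cdot\mid x)$. This covers VAEs. It also covers diffusion models, where $h$ is the noising trajectory and the objective is a constant minus a weighted denoising loss.

### 3.1 Motivation and Discussion

The separation rests on three observations.

1. **A discriminator pools samples.** It can exploit correlations of any inverse-polynomial size.
2. **A likelihood or a denoiser sees one sample.** To gain from the structure of the data, it must recognize that structure in the sample at hand. This can be hard even when the weights are known.
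3. **Unrecognized structure is penalized.** Mass placed on the true data earns no credit if $L$ cannot certify it.

We now make the last point precise.

**Definition 2.** Let $\gamma$ be an efficiently computable density. The family $(P_J)$ *$\varepsilon$-mimics* $\gamma$ if, for every efficient test $\mathcal T$ with values in $[0,1]$ and all large $n$,
$$\big|\mathbb E_{x\sim P_J}\mathcal T(J,x)-\mathbb E_{x\sim\gamma}\mathcal T(J,x)\big|\le\varepsilon .$$
The *gain* of a learner over $\gamma$ is $\Delta=\mathbb E_{x\sim P_J}[L(x)-\log\gamma(x)]$.

**Lemma 1.** Suppose that $(P_J)$, with densities $p_J$, $\varepsilon$-mimics $\gamma$, and that $\varepsilon\,\big(1+\mathbb E_{P_J}(\log(p_J/\gamma))_+^2\big)\to0$. Then every likelihood-based learner satisfies the following.

- (a) $\Delta\le o(1)$.
- (b) If $\Delta\ge-\delta$ for a constant $\delta\ge0$, and sets $X_J$ satisfy $\mathbb E\gamma(X_J)\to1$, then $\mathbb E q(X_J)\ge e^{-\delta}-o(1)$.
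- (c) If the learner is exact and $\mathbb E\,\mathrm{TV}(P_J,\gamma)\to1$, then $\mathbb E\,\mathrm{TV}(q,P_J)\to1$.

The model $q=\gamma$ has gain zero. So by (a), the condition $\Delta\ge-\delta$ says that the objective is within $\delta+o(1)$ of the best value that is efficiently attainable. All proofs are in the appendix.

## 4 Warm-up: Learning with a Quadratic Discriminator

Let $\phi$ be either the sigmoid, or the sine with all biases fixed to zero. Suppose the target satisfies $\|a_i^*\|^2\le R$ and $|b_i^*|\le R$, where $R\ge1$. The training data come from $P^\sigma_{\theta^*}$ for a known $\sigma\ge0$, and $\hat P$ is their empirical law.

We train $A\in\mathbb R^{d\times(d+1)}$ and $b$ against $D_{v,V}(x)=v^\top x+x^\top Vx$. The game is $\min_\theta\max_{v,V}f$, where
$$f=\mathbb E_{\hat P}D_{v,V}(x)-\mathbb E\,D_{v,V}(G_\theta(z)+\sigma\xi)-\frac{\|v\|^2}{2\lambda^2}-\sum_{i,j}\frac{V_{ij}^2}{2\Lambda_{ij}}+\Psi(\theta).$$
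Here $\Lambda_{ii}=\lambda$, and $\Lambda_{ij}=1$ for $i\ne j$. The term
$$\Psi(\theta)=\lambda^3\sum_i\big[\psi(\|a_i\|-\sqrt R)+\psi(|b_i|-4R)\big]$$
penalizes large weights. The fixed function $\psi$ is smooth and convex, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,\infty)$. Let $\mathcal B$ be the set where $\|a_i\|\le\sqrt R+1$ and $|b_i|\le4R+1$ for all $i$.

**Algorithm 1 (SGDA).** Start at $\theta=0$ and repeat two steps.

1. Draw a training point $x$ and a latent $z$, and put $y=G_\theta(z)$. Take an ascent step with step sizes $\lambda^2$ for $v$ and $\Lambda_{ij}$ for $V_{ij}$. This gives $v=\lambda^2(x-y)$ and $V=\Lambda\circ(xx^\top-yy^\top-\sigma^2I)$.
2. Draw a new latent $z'$ and set $\theta\leftarrow\theta-\eta\big(\nabla\Psi(\theta)-\nabla_\theta D_{v,V}(G_\theta(z'))+r\xi\big)$.

Return the iterate in $\mathcal B$ whose first two moments, estimated by sampling, best match the data.

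Let $F(\theta)=\max_{v,V}f$, with $\hat P$ replaced by the population law.

**Lemma 2.** There is an absolute constant $C$ with the following property. If $\lambda\ge(de^R)^C$, $\|\nabla F(\theta)\|\le1/\lambda$ and $\nabla^2F(\theta)\succeq-I/\lambda$, then $\theta\in\mathcal B$ and
$$\|AA^\top-A^*A^{*\top}\|_F+\|b-b^*\|\le(de^R)^C\lambda^{-1/8}.$$

**Theorem 1.** For suitable $\lambda,\eta,r$, Algorithm 1 uses $\mathrm{poly}(d,e^R,1+\sigma,1/\epsilon,1/\delta)$ samples and time. With probability $1-\delta$ it returns $\theta$ such that $W_2(P_\theta,P_{\theta^*})\le\epsilon$. If $\sigma>0$, then also $\mathrm{TV}(P^\sigma_\theta,P^\sigma_{\theta^*})\le\epsilon/(2\sigma)$.

## 5 Separation for the Sine Activation

### 5.1 Collapse of Likelihood-Based Models

Let $d=n^2$, $w=\sqrt{50\log n}$ and $\tau=1/100$. Let $J=(j_{ir})\in[n]^{d\times k}$ be uniform, where the constant $k$ comes from Assumption 1. Let $P_J$ be the law of
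$$x_i=\sin\Big(w\sum_{r=1}^kz_{j_{ir}}+\tau z_i'\Big),\qquad i\in[d],\quad(z,z')\sim\mathcal N(0,I_{n+d}).\tag{1}$$
This is a bias-free one-layer generator with a smooth odd activation, as in Lei et al. Its squared row norms are $O(\log d)$. By Theorem 1, SGDA learns it to any inverse-polynomial accuracy in polynomial time.

Let $\gamma$ be the law of $d$ independent copies of $\sin U$, with $U$ uniform on the circle. The next two lemmas say that $P_J$ looks like $\gamma$ but is far from it.

**Lemma 3.** Under Assumption 1, $k$ can be chosen so that $(P_J)$ $d^{-10}$-mimics $\gamma$. Moreover, $\log(p_J/\gamma)\le O(d)$.

Write $H(z)$ for the output of (1) when $z'=0$, and $\mathcal M$ for the range of $H$.

**Lemma 4.** There are sets $X_0,X_1$, depending on $J$, with $\mathbb E\gamma(X_0)\to1$ and $\mathbb EP_J(X_1)\to1$. For large $n$ they satisfy $\mathrm{dist}(X_0,X_1)^2\ge0.985d$ and $\mathrm{dist}(X_0,\mathcal M)\ge0.7\sqrt d$.

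**Theorem 2.** Under Assumption 1, every likelihood-based learner for (1) has gain $\Delta\le o(1)$. If $\Delta\ge-\delta$ for a constant $\delta\ge0$, then
$$\mathbb E\,W_2^2(q,P_J)\ge(0.98e^{-\delta}-o(1))\,d,\qquad\mathbb E\,\mathrm{TV}(q,P_J)\ge e^{-\delta}-o(1).$$
Every exact learner has $\mathbb E\,\mathrm{TV}(q,P_J)\to1$, whatever its gain.

**Remark 1.** The factor $e^{-\delta}$ is sharp. Consider a latent-variable model that samples $\gamma$ with probability $e^{-\delta}$ and otherwise runs the true generator. If its encoder always chooses the first branch, its gain is exactly $-\delta$. Along this family, improving the objective makes the samples worse.

### 5.2 A Visible Failure of Diffusion Models

The failure in Theorem 2 cannot be detected efficiently from one sample. For diffusion models we can make it detectable. Append to (1) the $n$ outputs $x_j^{\rm aux}=\sin(d^{-10}z_j)$, and call the resulting law $P_J'$. Theorem 1 still applies. Say that a point $(x,x^{\rm aux})$ is *valid* if
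$$\|x-H(d^{10}x^{\rm aux})\|\le0.1\sqrt d.$$

We parametrize diffusion as Montanari and Vu do. A data point $X$ is observed through $Y_t=tX+B_t$, where $B$ is Brownian motion, so $Y_t/t$ has noise level $t^{-1/2}$. A sampler has times $0=t_0<\dots<t_K$, steps $h_j=t_{j+1}-t_j$ and denoisers $D_j$. It runs
$$\hat Y_0=0,\qquad\hat Y_{t_{j+1}}=\hat Y_{t_j}+h_jD_j(\hat Y_{t_j})+\sqrt{h_j}\,\xi_j,$$
and outputs $\hat Y_{t_K}/t_K$. Call the sampler *regular* if $T=d^2$ is one of its times and:

- for $t_j<T$, we have $h_j\le d^{-2}$, and $D_j$ takes values in $[-1,1]^{d+n}$;
- for $t_j\ge T$, the predicted noise $\sqrt{t_j}\,(Y/t_j-D_j(Y))$ has norm at most $d$.

The true noise has norm about $\sqrt d$, so the second condition is mild. Without it, the last step could discard the state and run the generator directly.

The denoising loss before time $T$ is
$$\mathcal L(D)=\tfrac12\sum_{t_j<T}h_j\,\mathbb E\|D_j(Y_{t_j})-X\|^2,\qquad X\sim P_J'.$$
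Let $D^0$ be the optimal denoiser for $\gamma'=\gamma\otimes\delta_0$. It treats each coordinate separately and ignores $J$.

**Theorem 3.** Under Assumption 1, the following hold.

- (a) A sample of $P_J'$ is valid with probability $1-o(1)$. So is a sample of the WGAN after polynomial-time training.
- (b) Suppose a regular sampler is constructed from $J$ and run in polynomial time, and $\mathcal L(D)\le\mathcal L(D^0)+\delta$ for a constant $\delta\ge0$. Then its output is invalid with probability at least $e^{-\delta}-o(1)$.

In particular, a regular sampler that denoises at least as well as the coordinatewise baseline almost never produces a valid sample.

## 6 Separation for Monotone Activations

The sine turns sums into parities, so one might suspect that periodicity is essential. It is not.

**Assumption 2.** The activation $\phi$ is $1$-Lipschitz, satisfies $0\le\phi(t)\le e^t$, and is at least $1/2$ on $[1,2]$.

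The sigmoid, softplus and ReLU all satisfy this assumption. Let
$$\ell=\lceil100\log n\rceil,\qquad d=\lceil\ell^4e^{8\ell}\rceil\,n,\qquad\sigma=e^{3\ell}.$$
For uniform $J\in[n]^{d\times\ell}$ and standard Gaussian $z\in\mathbb R^{\ell\times n}$, let $P_J$ now be the law of
$$x_i=\phi\Big(\sum_{r=1}^{\ell}z_{r,j_{ir}}-2\ell\Big),\qquad i\in[d].\tag{2}$$
This is a randomly wired layer with unit weights and a common negative bias. Write $\mathcal E=\mathbb E\|x\|^2$. For the sigmoid, Theorem 1 with $R=2\ell$ shows that SGDA learns both $P_J$ and $P_J^\sigma$ in time $\mathrm{poly}(d)$.

**Lemma 5.** Under Assumptions 1 and 2, $(P_J^\sigma)$ $n^{-9}$-mimics $\mathcal N(0,\sigma^2I)$.

The proof has three steps.

1. We hide the XOR secret in the signs of the latents.
2. The bias makes each neuron fire rarely. As a result, almost all of its Fourier weight in these signs lies above degree $\ell/10$.
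3. One random high-degree parity gives an unbiased estimate of the high-degree part. The Gaussian noise conceals the variance of this estimate.

**Theorem 4.** Under Assumptions 1 and 2, the following hold for (2).

- (a) Let $y=x+\sigma'\xi$ with $\sigma'\in[2\sigma,\sqrt\ell\,\sigma]$. The posterior mean of $x$ has mean squared error $o(\mathcal E)$. Every denoiser constructed from $J$ and evaluated in polynomial time has mean squared error at least $(1-o(1))\mathcal E$.
- (b) Every likelihood-based learner for $P_J^\sigma$ has gain $\Delta\le o(1)$ over $\mathcal N(0,\sigma^2I)$. If $\Delta\ge-\delta$, then $\mathbb E\,\mathrm{TV}(q,P_J^\sigma)\ge e^{-\delta}-o(1)$. Every exact learner has $\mathbb E\,\mathrm{TV}(q,P_J^\sigma)\to1$.

The score of $P_J^{\sigma'}$ is $(\mathbb E[x\mid y]-y)/\sigma'^2$. So (a) says that no efficient network approximates it asymptotically better than the score of white noise does. Part (b) also applies to a diffusion model of the clean data stopped at noise level $\sigma$.

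## 7 Conclusion

Assuming that noisy XOR is hard, one-layer generators separate adversarial training from likelihood-based training. The advantage comes from matching statistics without doing inference on individual samples, and other moment-matching methods share it.

The results are asymptotic, and their polynomial exponents are large. For monotone activations, the likelihood bound needs heavy output noise, and we prove the SGDA guarantee only for the sigmoid. Whether the separation persists for weights and biases of constant size remains open.

## A Omitted Proofs for Learning with SGDA

In this appendix, $\lesssim$ and $O^*(\cdot)$ hide factors $(de^R)^{O(1)}$. We write the proof for the sigmoid. For the sine, delete every term that involves biases or first moments.

Let $Z=AA^\top$ and $t_i=Z_{ii}$. Let $m$ and $M$ be the first and second moments of $G_\theta(z)$. Then
$$F=\frac{\lambda^2}2\|m-m^*\|^2+\frac12\sum_{i,j}\Lambda_{ij}(M_{ij}-M^*_{ij})^2+\Psi .$$
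We use Gaussian integration by parts in the following form. For $u\sim\mathcal N(b,Z)$, the derivative of $\mathbb Eh(u)$ along a path of covariances is $\frac12\langle\mathbb E\nabla^2h(u),\dot Z\rangle$.

### A.1 Monotonicity of the Moments

Put $\mu(t,b)=\mathbb E\phi(b+\sqrt t\xi)$ and $\nu(t,b)=\mathbb E\phi(b+\sqrt t\xi)^2$. With subscripts $t,b$ denoting partial derivatives, define
$$\kappa=\nu_t-\nu_b\mu_t/\mu_b,\qquad q_{ij}=\mathbb E\,\phi'(u_i)\phi'(u_j).$$
Thus $\kappa$ is the derivative of $\nu$ along a level curve of $\mu$, and $q_{ij}=\partial M_{ij}/\partial Z_{ij}$ for $i\ne j$.

**Claim 1.** Suppose the variances are at most $4R$ and the biases are at most $4R+1$ in absolute value. Then $\mu_b$, $\kappa$ and $q_{ij}$ are all $\gtrsim1$ and $O(1)$. Also $|\mu_t|\le\mu_b/2$.

*Proof.* For the sine, $\kappa=\nu_t=e^{-2t}$ and $q_{ij}=e^{-(t_i+t_j)/2}\cosh Z_{ij}$.

For the sigmoid, $|\phi''|\le\phi'$ gives $|\mu_t|\le\mu_b/2$, and the upper bounds follow. With probability at least $1/2$, both $|u_i|$ and $|u_j|$ are at most $9R$. Since $\phi'(u)\ge e^{-|u|}/4$, this bounds $\mu_b$ and $q_{ij}$ from below.

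Finally, let $u=b+\sqrt t\xi$ and $u'=b+\sqrt t\xi'$ be independent. For $t>0$,
$$\kappa=\frac{\mathbb E\big[\phi'(u)\phi'(u')\,(\phi(u)-\phi(u'))(\xi-\xi')\big]}{2\sqrt t\,\mu_b}.$$
The integrand is nonnegative, and it is $\gtrsim\sqrt t(\xi-\xi')^2$ when $|\xi|,|\xi'|\le1$. So $\kappa\gtrsim1$. The case $t=0$ follows by continuity. ∎

Let $\beta_i(t)$ solve $\mu(t,\beta_i(t))=m_i^*$. Then $\beta_i(t_i^*)=b_i^*$ and $|\beta_i'|\le1/2$, so $|\beta_i|\le3R$ on $[0,4R]$.

For $\theta\in\mathcal B$, put $\zeta=\max_i(|t_i-t_i^*|+|b_i-b_i^*|)$. Rescale row $i$ of $A^*$ to length $\sqrt{t_i}$, using any direction for a zero row. Let $\tilde Z$ be the resulting Gram matrix. It has the same diagonal as $Z$. Each row moves by at most $\sqrt\zeta$, so $\|\tilde Z-Z^*\|_F\lesssim\sqrt\zeta$.

Claim 1 and the mean value theorem give coefficients $c_i,c_i',c_{ij}\gtrsim1$ such that
$$m_i-m_i^*=c_i\,(b_i-\beta_i(t_i)),\tag{3}$$
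$$M_{ii}-M_{ii}^*=c_i'\,(t_i-t_i^*)+O(|b_i-\beta_i(t_i)|),\tag{4}$$
$$M_{ij}-M_{ij}^*=c_{ij}\,(Z_{ij}-\tilde Z_{ij})+O^*(\sqrt\zeta)\qquad(i\ne j).\tag{5}$$

### A.2 Proof of Lemma 2

The gradient of $F-\Psi$ is $O^*(\lambda^2)$ everywhere, while $\|\nabla\Psi\|\ge\lambda^3$ outside $\mathcal B$. Hence $\theta\in\mathcal B$.

View $F$ as a function of $(Z,b)$ and let $S=\nabla_ZF$. Then $\nabla_AF=2SA$, and $S_{ij}=(M_{ij}-M_{ij}^*)q_{ij}=O(1)$ for $i\ne j$.

Since $A$ has $d+1$ columns, there is a unit vector $e$ with $Ae=0$. The Gram matrix of $A+hye^\top$ is $Z+h^2yy^\top$. So the second derivative of $F$ in direction $ye^\top$ is $2y^\top Sy$. The hypotheses therefore give
$$\|SA\|_F\le1/\lambda,\qquad S\succeq-I/\lambda.\tag{6}$$

*Means.* We have
$$\partial_{b_i}F=\lambda^2(m_i-m_i^*)\mu_b+\lambda(M_{ii}-M_{ii}^*)\nu_b+O(d)+\partial_{b_i}\Psi.$$
The last term vanishes unless $|b_i|>4R$. In that case it has the same sign as the first term, by (3). Hence $|b_i-\beta_i(t_i)|\lesssim1/\lambda$. In particular $\partial_{b_i}\Psi=0$.

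*Variances.* Let $\pi_i=\partial\Psi/\partial t_i$. It is nonnegative, and it vanishes when $t_i\le R$. Subtracting $(\mu_t/\mu_b)\partial_{b_i}F$ from $S_{ii}$ cancels the term of order $\lambda^2$. Together with (4), this gives
$$S_{ii}=\lambda\kappa c_i'(t_i-t_i^*)+\pi_i+O^*(1).$$
If $t_i\le t_i^*$, then $\pi_i=0$, and (6) gives $t_i^*-t_i\lesssim1/\lambda$.

If $t_i>t_i^*$, we use $t_iS_{ii}=(SAA^\top)_{ii}-\sum_{j\ne i}S_{ij}Z_{ij}\lesssim1$. This gives $(t_i-t_i^*)^2\le t_i(t_i-t_i^*)\lesssim1/\lambda$. The two cases together show that $\zeta\lesssim\lambda^{-1/2}$.

*Correlations.* By (6) and $\tilde Z\succeq0$, we have $\langle S,Z-\tilde Z\rangle\lesssim1/\lambda$. By (5),
$$\langle S,Z-\tilde Z\rangle=\sum_{i\ne j}q_{ij}c_{ij}(Z_{ij}-\tilde Z_{ij})^2+O^*(\lambda^{-1/4}).$$
Thus $\|Z-\tilde Z\|_F\lesssim\lambda^{-1/8}$, and the lemma follows. ∎

### A.3 Proof of Theorem 1

We use the following result of Jin et al. (2021, Section 4). Let a function be bounded below and have Lipschitz gradient and Hessian. Suppose we have unbiased gradient estimates whose errors have uniformly sub-Gaussian norm. Then, with suitable step size and Gaussian perturbations, SGD visits with probability $1-\delta$ a point with gradient norm at most $\epsilon'$ and Hessian at least $-\epsilon'I$. The number of steps is polynomial in the dimension, the Lipschitz and sub-Gaussian constants, the initial gap, $1/\epsilon'$ and $1/\delta$.

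Take $\lambda=(de^R/\epsilon)^{C'}$ with $C'$ large. With polynomially many samples, the empirical estimates of $m^*$ and $M^*$ are accurate to $\lambda^{-4}$, and all training points have polynomial norm, except with probability $\delta/3$. Condition on this event, and let $\hat F=\max_{v,V}f$.

The difference $\hat F-F$ is affine in $(m,M)$, with coefficients at most $\lambda^{-2}$. So its gradient and Hessian have norm at most $1/(2\lambda)$. The functions $m$ and $M$ are bounded, and $m,M,\Psi$ have bounded derivatives of orders one to three. So $\hat F$ has polynomial Lipschitz constants.

The pair $(v,V)$ is an unbiased estimate of the maximizer and is independent of $z'$. Step 2 therefore uses an unbiased estimate of $\nabla\hat F$. Its error is at most a polynomial times $1+\|z'\|$. The cited result, with $\epsilon'=1/(2\lambda)$, shows that some iterate satisfies the hypotheses of Lemma 2.

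That iterate lies in $\mathcal B$ and has moment error $\lesssim\lambda^{-1/8}$. Estimating the moments of all iterates to accuracy $1/\lambda$ ensures the same for the returned iterate. Applying (3), (4) and (5) in turn gives $\|Z-Z^*\|_F+\|b-b^*\|\lesssim\lambda^{-1/16}$.

Since $\phi$ is $1$-Lipschitz, the Powers–Størmer inequality yields
$$W_2^2\le\|b-b^*\|^2+\|Z^{1/2}-Z^{*1/2}\|_F^2\le\|b-b^*\|^2+\sqrt d\,\|Z-Z^*\|_F\le\epsilon^2.$$
Finally, $\mathrm{KL}(P_\theta^\sigma\|P_{\theta^*}^\sigma)\le W_2^2/(2\sigma^2)$ by convexity, and Pinsker's inequality gives the bound in total variation. ∎

## B Omitted Proofs for the Preliminaries

**Proof of Lemma 1.** Fix $\delta\ge0$. Put $r=e^{L(x)+\delta}/\gamma(x)$ and $a=\mathbb E\int\sqrt{q\gamma}$. Definition 1 and Jensen's inequality give $\mathbb E_\gamma r\le e^\delta$ and $\mathbb E_\gamma\sqrt r\le e^{\delta/2}a$. Pointwise,
$$\log r\le2\big(\sqrt{\min(r,1/\varepsilon)}-1\big)+(\log r)_+\mathbf 1\{r>1/\varepsilon\}.$$
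Both $\sqrt{\min(\varepsilon r,1)}$ and $\mathbf 1\{r>1/\varepsilon\}$ are efficient tests. Hence
$$\mathbb E_{P_J}\sqrt{\min(r,1/\varepsilon)}\le e^{\delta/2}a+\sqrt\varepsilon,\qquad\Pr_{P_J}[r>1/\varepsilon]\le(e^\delta+1)\varepsilon.$$
Next, $\mathbb E_{P_J}e^{L-\log p_J}\le1$, so $\mathbb E_{P_J}(L-\log p_J)_+^2\le2$. With the hypothesis on $p_J/\gamma$, this gives $\varepsilon\,\mathbb E_{P_J}(\log r)_+^2\to0$. By Cauchy–Schwarz,
$$\Delta+\delta\le2(e^{\delta/2}a-1)+o(1).$$
Taking $\delta=0$ proves (a). If $\Delta\ge-\delta$, we get $a\ge e^{-\delta/2}-o(1)$. Then (b) follows from Jensen's inequality and
$$\int\sqrt{q\gamma}\le\sqrt{q(X_J)}+\sqrt{\gamma(X_J^c)}.\tag{7}$$

For (c), choose sets $Y_J$ with $\mathbb EP_J(Y_J)\to1$ and $\mathbb E\gamma(Y_J)\to0$. Fix a constant $N$. The event $q>N\gamma$ is efficiently testable and has $\gamma$-probability at most $1/N$. So, in expectation, the set $Y_J\cap\{q\le N\gamma\}$ has $P_J$-mass at least $1-1/N-o(1)$ and $q$-mass $o(1)$. Now let $N\to\infty$. ∎

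We also need a standard amplification of Assumption 1.

**Claim 2.** For every integer $C\ge1$ and $\rho\in(0,1/2)$ there is $k$ with the following property. Given $n^C$ equations of arity $k$ and $n^C$ of arity $k-1$, with a common secret, every efficient test has advantage at most $n^{-C}$ for large $n$.

*Proof.* Take $k$ from Assumption 1 with exponent $4C+2$. Suppose a test has advantage greater than $n^{-C}$ infinitely often.

Given an instance on $n+1$ variables, keep the equations in which index $n+1$ is absent or occurs only in the last position. With high probability there are at least $n^{4C}$ of each kind. For each of the two possible values of $s_{n+1}$, do the following.

1. Substitute that value, so that the second kind of equation has arity $k-1$.
2. Split the equations into $n^{3C}$ batches.
3. For each batch, draw a uniform $s'\in\{\pm1\}^n$ and multiply each label by the product of $s'$ over its indices.

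For a planted instance and the correct value, the batches are independent planted instances. For a null instance and either value, they are independent null instances.

Declare "planted" if, for either value, the test's average over the batches differs by more than $n^{-C}/2$ from its average over $n^{3C}$ self-generated null instances. By Hoeffding's inequality this has advantage $1-o(1)$, a contradiction. ∎

## C Omitted Proofs for the Sine Activation

**Proof of Lemma 3.** We work modulo $2\pi$. The density of $wz_j$ is $\frac1{2\pi}(1+2\sum_{m\ge1}e^{-m^2w^2/2}\cos mu)$. So replacing all $wz_j$ by independent uniform phases $\vartheta_j$ costs $O(n^{-24})$ in total variation.

Let $\omega_h$ be the density of $\tau\xi$ plus an independent uniform multiple of $2\pi2^{-h}$. In hybrid $h$, the phases are
$$u_i=\sum_r\vartheta_{j_{ir}}+e_i,\qquad e_i\sim\omega_h\text{ independently},$$
and the output is $(\sin u_i)_i$. Hybrid $0$ is our target, after the replacement above.

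Let $h_*=\lceil40\log n\rceil$. Adding a uniform point of $[0,2\pi2^{-h_*})$ to a sample of $\omega_{h_*}$ makes it exactly uniform. This changes its law by $O(2^{-h_*}/\tau)$ in total variation. So hybrid $h_*$ is within $O(n^{-25})$ of $\gamma$.

It remains to compare consecutive hybrids. Let $K_0=\max\omega_0/\min\omega_0$, which is an absolute constant, and let $\rho=1/(K_0+2)$. Take $k$ from Claim 2 with $C=22$.

Fix $h$ and put $\alpha=\pi2^{-h}$. The density $\omega_h$ is $2\alpha$-periodic. It is an average of shifts of $\omega_0$, so its values differ by a factor of at most $K_0$. Hence
$$\tilde\omega(u)=\frac{(1-\rho)\,\omega_h(u)-\rho\,\omega_h(u-\alpha)}{1-2\rho}$$
is a $2\alpha$-periodic probability density. Direct substitution gives
$$(1-\rho)\tilde\omega(u)+\rho\,\tilde\omega(u-\alpha)=\omega_h(u),\qquad\tfrac12\tilde\omega(u)+\tfrac12\tilde\omega(u-\alpha)=\omega_{h+1}(u).\tag{8}$$

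Suppose we are given $d$ equations with indices $J$ and labels $(-1)^{\beta_i}$, where $\beta_i\in\{0,1\}$. Draw uniform phases $\vartheta_j'$ and independent $\tilde e_i\sim\tilde\omega$. Set
$$u_i=\sum_r\vartheta'_{j_{ir}}+\alpha\beta_i+\tilde e_i.$$
For a null instance, this is hybrid $h+1$ by (8).

For a planted instance, write $s_j=(-1)^{\bar s_j}$ and let $f_i$ indicate a flipped label. Then $\alpha\beta_i$ differs from $\alpha\sum_r\bar s_{j_{ir}}+\alpha f_i$ by a multiple of $2\alpha$. Such a shift does not change the law of $\tilde e_i$. By (8) we obtain hybrid $h$, with $\vartheta=\vartheta'+\alpha\bar s$.

Choosing $h$ at random shows that hybrids $0$ and $h_*$ can be distinguished with advantage at most $h_*n^{-22}$. The total error is below $n^{-20}=d^{-10}$.

Finally, given $z$, the true phases have density at most $K_0^d$ relative to the uniform law. Hence $p_J\le K_0^d\gamma$. ∎

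**Proof of Lemma 4.** Define
$$X_0=\Big\{x':\big|\|x'\|^2-d/2\big|\le d^{0.9},\ \sup_{y\in\mathcal M}\langle x',y\rangle\le d^{0.9}\Big\},$$
$$X_1=\Big\{x:\|x\|^2\ge d/2-d^{0.9},\ \mathrm{dist}(x,\mathcal M)\le0.0101\sqrt d\Big\}.$$
Round each phase $wz_j$ to a grid of $7n$ points. This changes $\langle x',H(z)\rangle$ by at most $kd/n\le d^{0.9}/2$. For each of the $(7n)^n$ grid points, Hoeffding's inequality bounds the $\gamma$-probability that the inner product exceeds $d^{0.9}/2$ by $e^{-n^{1.6}/8}$. The norm condition also holds with high probability, by the same inequality. So $\gamma(X_0)\to1$.

Under $P_J$ we have $\|x-H(z)\|\le\tau\|z'\|$. The norm condition is an efficient test, so it transfers from $\gamma$ by Lemma 3. Thus $\mathbb EP_J(X_1)\to1$.

For $x\in X_1$ and $x'\in X_0$, we have $\langle x,x'\rangle\le(0.0101/\sqrt2+o(1))d$. Hence $\|x-x'\|^2\ge0.985d$. For $y\in\mathcal M$, we have $\|x'-y\|^2\ge d/2-3d^{0.9}$. ∎

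**Proof of Theorem 2.** Lemma 3 verifies the hypotheses of Lemma 1, and Lemma 4 gives $\mathbb E\,\mathrm{TV}(P_J,\gamma)\to1$. This proves the first and last assertions.

If $\Delta\ge-\delta$, then $\mathbb Eq(X_0)\ge e^{-\delta}-o(1)$. Every coupling of $q$ and $P_J$ puts mass at least $q(X_0)-P_J(X_1^c)$ on $X_0\times X_1$. Both displayed bounds follow. ∎

**Proof of Theorem 3.** (a) We have $|d^{10}x_j^{\rm aux}-z_j|\le d^{-20}|z_j|^3$, and $H$ is $wk\sqrt d$-Lipschitz. So the statistic defining validity is at most $0.02\sqrt d$ with high probability. This statistic is $O(wd^{10.5})$-Lipschitz. Theorem 1 with accuracy $d^{-11}$ and failure probability $1/d$ gives the claim for the WGAN.

(b) Let $\mathcal L'$ be the loss when $X\sim\gamma'$. We first show that $\mathcal L'(D)=\mathcal L(D)+o(1)$.

Setting $x^{\rm aux}$ to zero changes the conditional law of $Y_t$ by at most $\sqrt T\|x^{\rm aux}\|$ in total variation. This has expectation at most $d^{-8}$. The squared error is $O(d)$, and it is $O(\sqrt d)$-Lipschitz in $X$. So the loss changes by $O(Td^{-7})$.

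Now apply Lemma 3 to the test that picks $j$ with probability $h_j/T$ and returns the normalized squared error. Replacing $x$ by a sample of $\gamma$ changes the loss by $O(Td^{-9})$. The same argument applies to $D^0$. Hence $\mathcal L'(D)-\mathcal L'(D^0)\le\delta+o(1)$.

Let $X\sim\gamma'$ and $m_t=\mathbb E[X\mid Y_{[0,t]}]$. Put $\mathrm{mmse}(t)=\mathbb E\|X-m_t\|^2$. In its own filtration, $Y$ has drift $m_t$. All drifts before time $T$ are bounded, so Girsanov's theorem and orthogonality give
$$\mathbb E\,\mathrm{KL}(Y_T\|\hat Y_T)\le\frac12\sum_{t_j<T}\int_{t_j}^{t_{j+1}}\mathbb E\|m_t-D_j(Y_{t_j})\|^2dt$$
$$=\mathcal L'(D)-\mathcal L'(D^0)+\frac12\sum_{t_j<T}\int_{t_j}^{t_{j+1}}\big(\mathrm{mmse}(t_j)-\mathrm{mmse}(t)\big)dt.$$
The function $\mathrm{mmse}$ is nonincreasing and at most $d$, so the last sum is at most $d^{-2}\cdot d$.

Any two densities satisfy $\int\sqrt{pq}\ge e^{-\mathrm{KL}(p\|q)/2}$. By Jensen's inequality, the laws of $Y_T$ and $\hat Y_T$ therefore have expected affinity at least $e^{-\delta/2}-o(1)$. With high probability, $Y_T/T$ is within distance $1$ of $X_0\times\{0\}$. By (7), so is $\hat Y_T/T$, with probability at least $e^{-\delta}-o(1)$.

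After time $T$, the points $y_j=\hat Y_{t_j}/t_j$ satisfy
$$y_{j+1}-y_j=\frac{h_j}{t_{j+1}}(D_j-y_j)+\frac{\sqrt{h_j}}{t_{j+1}}\xi_j.$$
By regularity, the drift terms have total norm at most
$$d\sum_j\frac{h_j}{t_{j+1}\sqrt{t_j}}\le2d\sum_j\big(t_j^{-1/2}-t_{j+1}^{-1/2}\big)\le2.$$
The noise terms sum to a Gaussian with covariance at most $I/T$, whose norm is at most $1$ with high probability. So, with probability at least $e^{-\delta}-o(1)$, the first $d$ output coordinates are within distance $4$ of $X_0$. They are then at distance at least $0.7\sqrt d-4$ from $\mathcal M$, and the output is invalid. ∎

## D Omitted Proofs for Monotone Activations

### D.1 Proof of Lemma 5

Let $B=4\ell+1$. Since $\phi(t)\le1+t_+$, a neuron exceeds $B$ with probability at most $e^{-18\ell}$. So we may replace $\phi$ by $\min(\phi,B)$, at a cost of $de^{-18\ell}=o(n^{-9})$ in total variation.

*Fourier weights.* For $g\in\mathbb R^\ell$ and $\epsilon\in\{\pm1\}^\ell$, expand
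$$h_g(\epsilon)=\phi\Big(\sum_r\epsilon_rg_r-2\ell\Big)=\sum_{U\subseteq[\ell]}c_U(g)\prod_{r\in U}\epsilon_r .$$
Note that $|c_U|\le B$. Let $g$ be standard Gaussian, and let $\epsilon,\epsilon'$ be uniform sign vectors with coordinatewise correlation $1/e$. From $0\le\phi(t)\le e^t$ we obtain
$$\sum_Ue^{-|U|}\,\mathbb Ec_U^2=\mathbb E\,h_g(\epsilon)h_g(\epsilon')\le e^{-4\ell}\Big(\frac{1+1/e}2e^2+\frac{1-1/e}2\Big)^\ell\le e^{-2.3\ell}.$$
Therefore
$$\sum_{|U|\le\ell/10}\mathbb Ec_U^2\le e^{-2.2\ell}.\tag{9}$$

*The reduction.* Apply Claim 2 with $\rho=1/4$ and $C=803$, so that $n^C\ge\ell d$ for large $n$. Draw a standard Gaussian $g\in\mathbb R^{\ell\times n}$. For each neuron $i$, draw a uniform subset $U\subseteq[\ell]$ and proceed as follows.

- If $|U|\le\ell/10$, draw all indices $j_{ir}$ uniformly and set $\beta_i=0$.
- Otherwise, partition $U$ into $N\le\ell$ parts of size $k$ or $k-1$. This is possible once $\ell/10\ge k^2$. Fill each part with the indices of an unused equation, and draw the remaining indices uniformly. Let $\Pi$ be the product of the $N$ labels, and let $g^{(i)}=(g_{r,j_{ir}})_r$. Set $\beta_i=\Pi\,2^{N-\ell}c_U(g^{(i)})/B\in[-1,1]$.

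Let $\alpha=2B4^\ell/\sigma$, and let $\gamma_1$ be the standard normal density. Output $y_i=\sigma u_i$, where $u_i$ is drawn from the density
$$\gamma_1(u)\big(1+\tfrac12\beta_i\sin\alpha u\big).\tag{10}$$

The wiring $J$ is uniform and independent of the subsets $U$. The density (10) is affine in $\beta_i$. So, given $J$, $g$ and the secret, the $u_i$ are independent, and each has density (10) with $\beta_i$ replaced by its conditional mean $\bar\beta_i$.

*Null instances.* Here $\bar\beta_i=0$. So $y\sim\mathcal N(0,\sigma^2I)$, independently of $J$.

*Planted instances.* Put $z_{r,j}=g_{r,j}s_j$. This is a standard Gaussian latent, independent of $J$. The corresponding output is $x_i=h_{g^{(i)}}(s_{j_{i1}},\dots,s_{j_{i\ell}})$.

Write $x_i=x_i^{\rm lo}+x_i^{\rm hi}$, where $x_i^{\rm lo}$ collects the terms with $|U|\le\ell/10$. Distinct coefficients $c_U(g)$ are orthogonal, by the sign symmetry of $g$. So (9) gives $\mathbb E(x_i^{\rm lo})^2\le e^{-2.2\ell}$.

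The product $\Pi$ has conditional mean $2^{-N}\prod_{r\in U}s_{j_{ir}}$. Averaging over $U$ gives $\bar\beta_i=4^{-\ell}x_i^{\rm hi}/B$. Equivalently, $\bar\beta_i\alpha/2=x_i^{\rm hi}/\sigma$.

We compare the law of $u_i$ with $\mathcal N(\mu,1)$, where $\mu=x_i/\sigma\le1$. The difference of the two densities, divided by $\gamma_1(u)$, is
$$\big(e^{\mu u-\mu^2/2}-1-\mu u\big)+\frac{x_i^{\rm lo}}\sigma u+\frac{\bar\beta_i}2(\alpha u-\sin\alpha u).$$
Under $\gamma_1$, the three terms have second moments at most $\mu^4$, $(x_i^{\rm lo}/\sigma)^2$ and $\alpha^6$. The density (10) is at least $\gamma_1/2$. Bounding KL by $\chi^2$ and summing over $i$, the divergence of the true law of $(J,y)$ from the simulated law is at most
$$6d\big(B^4e^{-12\ell}+e^{-8.2\ell}+\alpha^6\big)=O(de^{-8.2\ell})=O(\ell^4n^{-19}).$$
Here we used $\alpha^6\le64B^6e^{-9.6\ell}$. By Pinsker's inequality, the total variation distance is $o(n^{-9})$. Claim 2 completes the proof. ∎

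### D.2 Proof of Theorem 4

*Size of the signal.* Let $\nu=\mathbb Ex_i^2$. The bound $\phi(t)\le e^t$ gives $\nu\le e^{-2\ell}$. The event that the preactivation lies in $[1,2]$ gives $\nu\ge ce^{-2\ell}/\sqrt\ell$, for an absolute constant $c>0$. Hence
$$c\,\ell^{3.5}n\le\mathcal E/\sigma^2\le2\ell^4n.\tag{11}$$
The exponential bound also gives $\mathbb Ex_i^4\le1$. Two neurons that share no latent are independent. For $i\ne i'$, wirings in which they do share a latent contribute to $\mathbb Ex_i^2x_{i'}^2$ at most
$$e^{-4\ell}\big[(1-1/n+e^4/n)^\ell-(1-1/n)^\ell\big]=O(e^{-4\ell}\ell/n)=o(\nu^2).$$
Thus $\mathbb E\|x\|^4=(1+o(1))\mathcal E^2$. In particular, $\|x\|^2/\mathcal E\to1$ in probability.

*The optimal denoiser.* Fix $J$. Guo et al. (2005) prove that $2I(x;x+\sigma'\xi)$ equals the integral of the minimum mean squared error over signal-to-noise ratios in $[0,1/\sigma'^2]$. The integrand is nonincreasing. So the error at noise level $\sigma'$ is at most $2\sigma'^2I(z;y)$.

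Let $z'=z+e^{-2\ell}\xi'$, and let $G$ be the generator (2). Then
$$I(z;y)\le I(z;z')+I(z;y\mid z')\le\frac{\ell n}2\log(1+e^{4\ell})+\frac{\mathbb E\|G(z)-G(z')\|^2}{2\sigma'^2}.$$
The error is therefore at most $6\ell^2n\sigma'^2+d\ell e^{-4\ell}$. By (11) and $\sigma'^2\le\ell\sigma^2$, this is $o(\mathcal E)$.

*Efficient denoisers.* Given a denoiser $D$ and an input $y$, form
$$y_+=y+\sigma\xi'+\sqrt{\sigma'^2-2\sigma^2}\,\xi'',\qquad y_-=y-\sigma\xi'.$$
If $y=x+\sigma\xi$, these are conditionally independent observations of $x$, at noise levels $\sigma'$ and $\sqrt2\sigma$. Let $e$ be a unit vector in the direction of $D(y_+)$, chosen arbitrarily if $D(y_+)=0$. Consider the test that accepts when $\langle e,y_-\rangle\ge\sigma\sqrt n$.

White noise is the case $x=0$, and it is accepted with probability at most $e^{-n/4}$. If $D$ is efficient, Lemma 5 shows that $P_J^\sigma$ is accepted with probability $o(1)$. Given $\langle e,x\rangle\ge\sigma\sqrt n$, the test accepts with probability at least $1/2$. So this event has probability $o(1)$. Now
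$$\|D(y_+)-x\|^2\ge\|x\|^2-\langle e,x\rangle_+^2.\tag{12}$$
Cauchy–Schwarz gives $\mathbb E\langle e,x\rangle_+^2\le\sigma^2n+o(1)\sqrt{\mathbb E\|x\|^4}=o(\mathcal E)$. This proves (a).

*Likelihoods.* Let $\gamma=\mathcal N(0,\sigma^2I)$, and run the same test with the optimal denoiser at $\sigma'=2\sigma$. By (12), with high probability $\langle e,x\rangle\ge\sqrt{\mathcal E/2}$, which is much larger than $\sigma\sqrt n$. So this test accepts $P_J^\sigma$ with probability $1-o(1)$. Hence $\mathbb E\,\mathrm{TV}(P_J^\sigma,\gamma)\to1$.

Let $p$ be the density of $y=x+\sigma\xi$. Then
$$\log\frac{p(y)}{\gamma(y)}=\log\frac{p(y)}{p(y\mid x)}+\frac{\|x\|^2}{2\sigma^2}+\frac{\langle x,\xi\rangle}\sigma.$$
The exponential of the first term has mean $1$, so its positive part has second moment at most $2$. The other two terms have second moment $O(\ell^8n^2)$, by (11) and the bound on $\mathbb E\|x\|^4$. So Lemma 1 applies with $\varepsilon=n^{-9}$. Taking $X_J=\{y:p(y)\le\gamma(y)\}$ in that lemma proves (b). ∎
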